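\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wM}{\widetilde M}
\newcommand{\wPsi}{\widetilde\Psi}

\title[Sharp bounds for the compact representation]{Sharp Bounds for the Compact Representation of the Full Broyden Class of Quasi-Newton Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how large the middle matrix can be in the compact representation $B_0+\Psi_kM_k\Psi_k^T$ of the full Broyden class. We give one formula for $M_k$ that covers rank-one and rank-two updates alike. When the quasi-Newton matrices are positive definite, we bound $M_k$ and its counterpart for the inverse in terms of a growth factor that obeys a scalar recursion. The Broyden parameter may be any real number and may change at each update. The bounds depend neither on the dimension nor on the linear independence of the stored vectors, and the growth factor is sharp for every admissible parameter sequence. For a fixed parameter $\phi$, normalized pairs, and uniformly controlled curvature ratios, the worst-case size of the two middle matrices is of order $1$ if $0<\phi<1$, of order $k$ for BFGS and DFP, and exponential in $k$ for every $\phi\notin[0,1]$. The exponential growth can occur with uniformly well-conditioned quasi-Newton matrices, in such a way that no other middle matrix avoids it, even approximately. For $|\phi|>1$, the matrix $M_k$ can also grow exponentially under exact line searches on a strictly convex quadratic.
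\end{abstract}

\maketitle

\section{Introduction}

A quasi-Newton method for minimizing $f:\R^n\to\R$ replaces the Hessian by a matrix built from the pairs $s_j=x_{j+1}-x_j$ and $y_j=\nabla f(x_{j+1})-\nabla f(x_j)$. The Broyden class consists of the updates
\begin{equation}\label{eq:broyden}
B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{b_j}+\frac{y_jy_j^T}{\rho_j}+\phi_jb_jw_jw_j^T,
\qquad w_j=\frac{y_j}{\rho_j}-\frac{B_js_j}{b_j},
\end{equation}
where $b_j=s_j^TB_js_j$, $\rho_j=s_j^Ty_j$, and $\phi_j\in\R$. The values $\phi_j=0$ and $\phi_j=1$ give the BFGS and DFP updates, and the interval between them is the \emph{restricted} class. The value $\phi_j=\rho_j/(\rho_j-b_j)$ gives the symmetric rank-one (SR1) update. Negative parameters have also been advocated \cite{BLN,ZT}.

In large problems, $B_{k+1}$ is kept in the \emph{compact representation} $B_0+\Psi_kM_k\Psi_k^T$, where $\Psi_k$ holds the vectors $B_0s_j$ and $y_j$ and the \emph{middle matrix} $M_k$ is small. Byrd, Nocedal, and Schnabel \cite{BNS} found this form for BFGS and SR1, and Erway and Marcia \cite{EM15,EM17} found it for the restricted class. DeGuchy, Erway, and Marcia \cite{DEM} extended it to arbitrary sequences $\phi_j$ and observed high accuracy in experiments with five pairs. Luk\v{s}an and Vl\v{c}ek \cite{LV} gave a recursive form for the whole class, and Ek and Forsgren \cite{EF} gave a representation in terms of gradients. More recent work treats other updates, including Dennis's general rank-two family \cite{Brust} and the Kleinmichel update \cite{DDK}.

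These representation theorems are algebraic identities, and they leave open how much cancellation the product $\Psi_kM_k\Psi_k^T$ contains. There are bounds on the quasi-Newton matrix itself (see, e.g., \cite{Li}) and on the sensitivity of a single update \cite{KO}. To our knowledge, the worst-case size of $M_k$ has not been determined for the Broyden class.

\medskip

In this paper, we strengthen the main theorem of \cite{DEM} in two ways. First, we replace its case distinctions by a single formula, which is continuous at the SR1 update. Second, for positive definite sequences with pairs scaled so that $\rho_j=1$, we bound the middle matrices of $B_{k+1}$ and $B_{k+1}^{-1}$ by an explicit growth factor $g_k$. We prove that $g_k$ is sharp for every admissible parameter sequence. The first improvement is a short algebraic step. The second is our main contribution.

The bounds separate the class into three regimes. Suppose that $\phi_j=\phi$ is fixed, that $b_j$ and $1/b_j$ are bounded, and that $b_j\,y_j^TB_j^{-1}y_j-1\le a$, where $a>0$ and $1+\phi a>0$. Under the precise hypotheses of Theorem~\ref{thm:fixed}, the worst-case norm of the two middle matrices has order
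\[
1\ \text{ if } 0<\phi<1,\qquad
k\ \text{ if } \phi\in\{0,1\},\qquad
\Big(\frac{1+\phi^2a}{1+\phi a}\Big)^{k}\ \text{ if } \phi\notin[0,1].
\]
In the last regime the base exceeds one. Thus the restricted class is exactly the range of fixed parameters for which the representation has polynomial size in the worst case.

This paper has six sections. Section 2 reviews the representation of \cite{DEM}. Section 3 contains the main theorem, and Section 4 treats the inverse. Section 5 constructs the examples that prove sharpness, and Section 6 concludes.

\subsection{Notation and assumptions}
Throughout, $n\ge2$, $B_0$ is symmetric, and $b_j\ne0\ne\rho_j$, so that \eqref{eq:broyden} is defined. We write $H_j=B_j^{-1}$ when the inverse exists, $e=(1,0)^T$, and $[x]_+=\max\{x,0\}$. The norm $\|\cdot\|$ is the two-norm, and $\preceq$ is the semidefinite order.

Let $S_k=(s_0\ \cdots\ s_k)$ and $Y_k=(y_0\ \cdots\ y_k)$. Split $S_k^TY_k=L_k+D_k+R_k$ into its strictly lower triangular, diagonal, and strictly upper triangular parts. We order the stored vectors by update,
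\[
\Psi_k=(B_0s_0\ \ y_0\ \ \cdots\ \ B_0s_k\ \ y_k)=(B_0S_k\ \ Y_k)\,\Pi_k ,
\]
which defines the permutation matrix $\Pi_k$.

Multiplying $s_j$ and $y_j$ by a common nonzero scalar leaves every $B_i$ unchanged but rescales $M_k$, so any bound on $M_k$ requires a normalization. If $B_{j+1}$ is positive definite, then $\rho_j=s_j^TB_{j+1}s_j>0$. We call a sequence of updates \emph{positive} if $B_0,\dots,B_{k+1}$ are positive definite and the pairs have been scaled so that $\rho_j=1$. For such a sequence we set
\begin{equation}\label{eq:scalars}
a_j=b_j\,y_j^TH_jy_j-1,\quad
d_j=\frac{a_j}{1+\phi_ja_j},\quad
\lambda_j=\phi_j(\phi_j-1),\quad
\chi_j=\frac{1+\phi_j^2a_j}{1+\phi_ja_j}.
\end{equation}
Lemma~\ref{lem:frame} shows that $a_j\ge0$ and $1+\phi_ja_j>0$. Note that $\chi_j=1+\lambda_jd_j>0$. Finally, $\kappa\ge1$ denotes any number with $\kappa^{-1}\le b_j\le\kappa$ for $0\le j\le k$, and
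\[
\bar\phi=\max_{0\le j\le k}\big(|\phi_j|+|1-\phi_j|\big)\ge1 .
\]
On the restricted class, $\bar\phi=1$.

\section{Compact representation for the full Broyden class}

The update \eqref{eq:broyden} is $B_{j+1}=B_j+(B_js_j\ \ y_j)\,O_j\,(B_js_j\ \ y_j)^T$, where
\[
O_j=\begin{pmatrix}-(1-\phi_j)/b_j&-\phi_j/\rho_j\\ -\phi_j/\rho_j&(1+\phi_jb_j/\rho_j)/\rho_j\end{pmatrix}.
\]
Let $F_k$ be block diagonal, with $j$th block $(-1,1)^T$ if update $j$ is SR1 and $I_2$ otherwise. Let $\Gamma_k$ be diagonal, with $j$th entry $0$ if update $j$ is SR1 and $-\phi_j/\big((1-\phi_j)/b_j+\phi_j/\rho_j\big)$ otherwise. For nonsingular $B_j$, Theorem 1 of \cite{DEM} states that $B_{k+1}=B_0+\Psi_kF_k\widehat M_kF_k^T\Psi_k^T$, where
\begin{equation}\label{eq:DEM}
\widehat M_k^{-1}=F_k^T\Pi_k^T
\begin{pmatrix}-S_k^TB_0S_k+\Gamma_k&-L_k+\Gamma_k\\-L_k^T+\Gamma_k&D_k+\Gamma_k\end{pmatrix}\Pi_kF_k .
\end{equation}
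The $j$th entry of $\Gamma_k$ has a pole at the SR1 parameter, which is why that update is treated separately.

We take the recursion behind this result \cite{EM15,DEM} as our definition of $M_k$. Let $M_0=O_0$, and for $j\ge1$ let $v_j=\Psi_{j-1}^Ts_j$, $p_j=M_{j-1}v_j$, and
\begin{equation}\label{eq:rec}
M_j=T_j\begin{pmatrix}M_{j-1}&0\\0&O_j\end{pmatrix}T_j^T,
\qquad T_j=\begin{pmatrix}I&p_je^T\\0&I_2\end{pmatrix}.
\end{equation}
If $B_j=B_0+\Psi_{j-1}M_{j-1}\Psi_{j-1}^T$, then $B_js_j=B_0s_j+\Psi_{j-1}p_j$. By induction,
\begin{equation}\label{eq:basic}
\begin{gathered}
\Psi_jT_j=(\Psi_{j-1}\ \ B_js_j\ \ y_j),\qquad b_j=s_j^TB_0s_j+v_j^Tp_j,\\
B_{j+1}=B_0+\Psi_jM_j\Psi_j^T .
\end{gathered}
\end{equation}
Comparing \eqref{eq:rec} with the recursion in \cite[Section 3.1]{DEM} gives $M_k=F_k\widehat M_kF_k^T$. Hence $\|\widehat M_k\|\le\|M_k\|\le2\|\widehat M_k\|$, and our norm estimates apply to \eqref{eq:DEM} within a factor of two.

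\subsection{The role of the middle matrix}
Products, solves, and eigenvalue computations all use the stored middle matrix. An error of norm $\epsilon\|M_k\|$ in $M_k$ changes $B_{k+1}$ by at most $\epsilon\|M_k\|\|\Psi_k\|^2$. A relative error $\epsilon$ in the single entry $(M_k)_{ii}$ changes it by exactly $\epsilon|(M_k)_{ii}|\|\psi_i\|^2$, where $\psi_i$ is the $i$th column of $\Psi_k$. For stored vectors of moderate length, $\log\|M_k\|$ therefore measures the number of digits at risk.

The obvious estimate $\|M_k\|\le\|B_{k+1}-B_0\|/\sigma_{\min}(\Psi_k)^2$ is of little use. In a full-memory line-search method, for example, the $2k+2$ columns of $\Psi_k$ lie in the span of $k+2$ gradients.

\section{Bounds for any member of the Broyden class}

Our approach is to follow the vector $\Psi_jM_j\xi$ through the updates, measuring it in the changing metric $H_{j+1}$. Two lemmas describe a single update. In them we drop the subscript $j$ and use the subscript $+$ for $j+1$. Vectors are \emph{$H$-orthonormal} if they are orthonormal for the inner product $x^THx'$, whose norm we denote by $\|\cdot\|_H$. Thus $q_1,\dots,q_n$ is an $H$-orthonormal basis exactly when $B=\sum_iq_iq_i^T$.

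The first lemma contains the classical condition for positive definiteness (see, e.g., \cite{BLN}).

\begin{lemma}\label{lem:frame}
Let $B$ be positive definite and $\rho=1$. Then $a\ge0$, and there is an $H$-orthonormal basis $q,q',q_3,\dots,q_n$ such that
\begin{equation}\label{eq:frame}
s=\sqrt b\,Hq,\qquad y=(q+\sqrt a\,q')/\sqrt b,
\end{equation}
\begin{equation}\label{eq:Bplus}
B_+=yy^T+(1+\phi a)\,q'q'^T+\sum_{i\ge3}q_iq_i^T .
\end{equation}
In particular, $B_+$ is positive definite if and only if $1+\phi a>0$. Conversely, for any $H$-orthonormal $q,q'$ and any $b>0$, $a\ge0$, the pair \eqref{eq:frame} has $\rho=1$ and these values of $b$ and $a$.
\end{lemma}

\begin{proof}
Put $q=Bs/\sqrt b$. Then $\|q\|_H=1$, $q^THw=s^Tw/\sqrt b=0$, and $\|w\|_H^2=y^THy-1/b=a/b$. Choose an $H$-unit vector $q'$, $H$-orthogonal to $q$, with $\sqrt b\,w=\sqrt a\,q'$. This gives \eqref{eq:frame}. The update becomes $B_+=B-qq^T+yy^T+\phi a\,q'q'^T$, which is \eqref{eq:Bplus}. The converse follows by substitution.
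\end{proof}

Now consider a positive sequence. Fix $\xi\in\R^{2k+2}$, with blocks $\xi_j=(\xi_j^s,\xi_j^y)^T$, and let $\xi_{\le j}$ consist of blocks $0,\dots,j$. Define
\begin{equation}\label{eq:uc}
u_j=\xi_j^y-\xi_j^s,\qquad
c_j=\frac{1-\phi_j}{\sqrt{b_j}}\,\xi_j^s+\phi_j\sqrt{b_j}\,\xi_j^y .
\end{equation}
Set $z_0=0$, $m_0=0$, and
\[
z_{j+1}=\Psi_jM_j\xi_{\le j},\qquad m_{j+1}=\xi_{\le j}^TM_j\xi_{\le j},\qquad E_j=z_j^TH_jz_j .
\]
At update $j$, use the basis of Lemma~\ref{lem:frame} to write $z=\alpha q+\alpha'q'+r$, with $r$ in the span of $q_3,\dots,q_n$. Rotate the first two coordinates by setting
\[
\nu=\sqrt{1+\phi^2a},\qquad t=\frac{\alpha'-\phi\sqrt a\,\alpha}{\nu},\qquad t'=\frac{\alpha+\phi\sqrt a\,\alpha'}{\nu}.
\]
Then
\begin{equation}\label{eq:rot}
E=t^2+t'^2+\|r\|_H^2,\qquad \alpha=(t'-\phi\sqrt a\,t)/\nu .
\end{equation}

\begin{lemma}\label{lem:step}
At each update of a positive sequence,
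\begin{align}
z_+&=u\,y+(\nu t+\sqrt a\,c)\,q'+r,\label{eq:z}\\
E_+&=u^2+(\sqrt\chi\,t+\sqrt d\,c)^2+\|r\|_H^2,\label{eq:E}\\
m_+&=m+\xi_j^TO_j\xi_j-2c\alpha+(\phi-1)\alpha^2.\label{eq:m}
\end{align}
\end{lemma}

\begin{proof}
The last block of $T_j^T\xi_{\le j}$ is $\hat\xi=\xi_j+(s^Tz)e=\xi_j+\sqrt b\,\alpha e$, and its other blocks are those of $\xi_{\le j-1}$. By \eqref{eq:rec} and \eqref{eq:basic},
\[
z_+=z+(Bs\ \ y)O_j\hat\xi,\qquad m_+=m+\hat\xi^TO_j\hat\xi .
\]
These formulas also hold for $j=0$, with $\hat\xi=\xi_0$. Since $\sqrt b\,e^TO_j\xi_j=-c$ and $b\,e^TO_je=\phi-1$, the second gives \eqref{eq:m}.

Substituting $Bs=b(y-w)$ in the first gives
\begin{align*}
z_+-z&=(\hat\xi^y-\hat\xi^s)\,y+\big((1-\phi)\hat\xi^s+\phi b\,\hat\xi^y\big)w\\
&=(u-\sqrt b\,\alpha)\,y+\sqrt a\,\big(c+(1-\phi)\alpha\big)q'.
\end{align*}
Adding $z=\alpha(\sqrt b\,y-\sqrt a\,q')+\alpha'q'+r$ yields \eqref{eq:z}. By \eqref{eq:Bplus}, the vectors $y,\sqrt{1+\phi a}\,q',q_3,\dots,q_n$ are $H_+$-orthonormal, so \eqref{eq:E} follows from \eqref{eq:z}.
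\end{proof}

We can now state the main theorem. Let $\Omega_k=\diag(O_0,\dots,O_k)$ and
\[
N_k=\Pi_k^T\begin{pmatrix}\diag(b_0,\dots,b_k)-S_k^TB_0S_k&-L_k\\-L_k^T&0\end{pmatrix}\Pi_k .
\]
For a positive sequence, let $W_k$ be the symmetric block diagonal matrix with
\[
\xi^TW_k\xi=\sum_{j=0}^k(u_j^2+c_j^2),
\]
and define the \emph{growth factor} by $g_0=\max\{1,d_0\}$ and
\begin{equation}\label{eq:g}
g_j=\max\{g_{j-1},\ \chi_jg_{j-1}+d_j\}=g_{j-1}+d_j\,[1+\lambda_jg_{j-1}]_+ .
\end{equation}

\begin{theorem}\label{thm:main}
Let $B_{k+1}$ be generated by \eqref{eq:broyden} with any real $\phi_0,\dots,\phi_k$.

\textup{(a)} We have $\det(I+\Omega_kN_k)=1$ and
\begin{equation}\label{eq:formula}
B_{k+1}=B_0+\Psi_kM_k\Psi_k^T,\qquad M_k=(I+\Omega_kN_k)^{-1}\Omega_k .
\end{equation}

\textup{(b)} If the sequence is positive, then
\begin{gather}
M_k\Psi_k^TH_{k+1}\Psi_kM_k\preceq g_kW_k,\label{eq:bound1}\\
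-30\,\bar\phi\,g_kW_k\preceq M_k-\Omega_k\preceq30\,\bar\phi\,g_kW_k .\label{eq:bound2}
\end{gather}
In particular, $\|M_k\|\le93\,\kappa\,\bar\phi^{\,3}g_k$.
\end{theorem}

\begin{proof}
\textbf{Part (a).} Put $A_j=I+\Omega_jN_j$. We show by induction that $\det A_j=1$ and $A_jM_j=\Omega_j$. The base case holds because $N_0=0$. By \eqref{eq:basic},
\[
N_j=\begin{pmatrix}N_{j-1}&-v_je^T\\-ev_j^T&(v_j^Tp_j)\,ee^T\end{pmatrix}.
\]
The inductive hypothesis gives $A_{j-1}p_j=\Omega_{j-1}v_j$, and therefore
\[
A_jT_j=\begin{pmatrix}A_{j-1}&0\\-O_jev_j^T&I_2\end{pmatrix}.
\]
Thus $\det A_j=1$. Moreover, by \eqref{eq:rec},
\[
A_jM_j=\begin{pmatrix}\Omega_{j-1}&0\\-O_jep_j^T&O_j\end{pmatrix}
\begin{pmatrix}I&0\\ep_j^T&I_2\end{pmatrix}=\Omega_j .
\]

\medskip\noindent
\textbf{Part (b), first bound.} Let $\sigma_j=\sum_{i\le j}(u_i^2+c_i^2)$. We claim that
\begin{equation}\label{eq:Ebound}
E_{j+1}\le g_j\sigma_j\qquad(0\le j\le k).
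\end{equation}
For $j=0$, \eqref{eq:E} gives $E_1=u_0^2+d_0c_0^2\le g_0\sigma_0$. For $j\ge1$, the Cauchy--Schwarz inequality gives
\[
(\sqrt{\chi_j}\,t_j+\sqrt{d_j}\,c_j)^2\le(\chi_jg_{j-1}+d_j)\big(t_j^2/g_{j-1}+c_j^2\big).
\]
Since $g_j\ge g_{j-1}\ge1$, equations \eqref{eq:rot} and \eqref{eq:E} imply
\[
E_{j+1}\le g_j\big(E_j/g_{j-1}+u_j^2+c_j^2\big)\le g_j\sigma_j .
\]
The case $j=k$ of \eqref{eq:Ebound} is \eqref{eq:bound1}.

\medskip\noindent
\textbf{Part (b), second bound.} Write $g=g_k$ and $\sigma=\sigma_k$. Summing \eqref{eq:m}, and using $\alpha_0=0$, gives
\begin{equation}\label{eq:sum}
\xi^T(M_k-\Omega_k)\xi=\sum_{j=1}^k\big((\phi_j-1)\alpha_j^2-2c_j\alpha_j\big).
\end{equation}
If $\sigma=0$, then every $z_j$ vanishes by \eqref{eq:Ebound}, and so does this sum. We may therefore assume $\sigma>0$.

Call an index $j\ge1$ \emph{interior} if $0<\phi_j<1$ and \emph{exterior} otherwise. Interior indices have $\lambda_j<0$ and $\chi_j\le1$, while exterior indices have $\lambda_j\ge0$ and $\chi_j\ge1$. Put $\zeta_j=\sqrt{d_j}\,t_j$ and
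\[
P=\sum_{\rm ext}\lambda_j\zeta_j^2,\qquad
U=\sum_{j=1}^kt_j'^2+\sum_{\rm int}|\lambda_j|\zeta_j^2,\qquad
V=\sum_{j=1}^k\chi_j\zeta_j^2 .
\]
We first show that
\begin{equation}\label{eq:PUV}
P\le g\sigma,\qquad U\le8g\sigma,\qquad V\le9g^2\sigma .
\end{equation}
Let $\Delta_j=g_j-g_{j-1}$, so that $\sum_j\Delta_j\le g$. By \eqref{eq:Ebound}, $t_j^2\le g_{j-1}\sigma$.

For exterior $j$, we have $\Delta_j=d_j+\lambda_jd_jg_{j-1}$ and $\chi_jg_{j-1}\le g$. Hence
\[
\lambda_j\zeta_j^2\le\Delta_j\sigma,\qquad \chi_j\zeta_j^2\le g\Delta_j\sigma .
\]
For interior $j$, we have $1\le[1+\lambda_jg_{j-1}]_++g|\lambda_j|$. Hence
\[
\chi_j\zeta_j^2\le d_jt_j^2\le\Delta_jt_j^2+g|\lambda_j|\zeta_j^2\le g\Delta_j\sigma+g|\lambda_j|\zeta_j^2 .
\]
Summation gives $P\le g\sigma$ and $V\le g^2\sigma+gU$.

Next, \eqref{eq:rot} and \eqref{eq:E} give
\[
E_{j+1}-E_j=u_j^2+d_jc_j^2-t_j'^2+\lambda_j\zeta_j^2+2\sqrt{\chi_j}\,\zeta_jc_j .
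\]
Sum over $0\le j\le k$, and use $E_{k+1}\ge0$, $z_0=0$, and $\max\{1,d_j\}\le g$. The result is
\[
U\le g\sigma+P+2\sqrt{\sigma V}\le2g\sigma+2\sqrt{g^2\sigma^2+g\sigma U}.
\]
Thus $x=U/(g\sigma)$ satisfies $x\le2+2\sqrt{1+x}$, which forces $x\le8$. This proves \eqref{eq:PUV}.

It remains to estimate \eqref{eq:sum}. Since $a_j/\nu_j^2=d_j/\chi_j$, equation \eqref{eq:rot} gives
\[
|\alpha_j|\le|t_j'|+|\phi_j||\zeta_j|/\sqrt{\chi_j}.
\]
We also have $|\phi_j|/\chi_j\le\bar\phi$. For exterior $j$ this holds because $\chi_j\ge1$, and for interior $j$ because $\chi_j-\phi_j=(1-\phi_j)/(1+\phi_ja_j)>0$. Consequently,
\begin{align*}
\sum_j|\phi_j-1|\alpha_j^2&\le2\bar\phi\sum_j\big(t_j'^2+|\lambda_j|\zeta_j^2\big)=2\bar\phi\,(U+P)\le18\,\bar\phi\,g\sigma,\\
2\sum_j|c_j\alpha_j|&\le2\sqrt\sigma\,\big(\sqrt U+\bar\phi\sqrt V\big)\le12\,\bar\phi\,g\sigma .
\end{align*}
This proves \eqref{eq:bound2}.

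Finally, the $j$th block of $W_k$ is positive semidefinite with trace $2+(1-\phi_j)^2/b_j+\phi_j^2b_j$, so $\|W_k\|\le3\kappa\bar\phi^{\,2}$. The absolute row sums of the $O_j$ give $\|\Omega_k\|\le3\kappa\bar\phi$. The bound on $\|M_k\|$ follows.
\end{proof}

The sign of $\lambda_j=\phi_j(\phi_j-1)$ in \eqref{eq:g} determines how $g_k$ behaves.

\begin{corollary}\label{cor:g}
For every positive sequence,
\[
g_k\le\Big(1+\sum_{j=0}^kd_j\Big)\prod_{j=1}^k\max\{1,\chi_j\}.
\]
If all $\phi_j\in[0,1]$, then $g_k\le1+\sum_ja_j$. If all $\phi_j\in[\delta,1-\delta]$ for some $\delta>0$, then $g_k\le1/(\delta(1-\delta))$.
\end{corollary}

\begin{proof}
The first bound follows by induction from $g_j\le\max\{1,\chi_j\}g_{j-1}+d_j$. On $[0,1]$ we have $\chi_j\le1$ and $d_j\le a_j$, which gives the second. For the third, let $\gamma=1/(\delta(1-\delta))$. Then $g_0\le1/\delta\le\gamma$. If $g_{j-1}\le\gamma$, then $\chi_jg_{j-1}+d_j\le\gamma+d_j(1+\lambda_j\gamma)\le\gamma$.
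\end{proof}

When every $\phi_j$ lies in $(0,1)$, the partitioned matrix in \eqref{eq:DEM} is quasi-definite in the sense of \cite{Van}, and a bound independent of $k$ can also be derived from that fact. This argument does not extend to the endpoints or to parameters outside $[0,1]$.

Theorem~\ref{thm:main} also covers self-scaled updates, in which $B_j$ is multiplied by some $\theta_j>0$ before \eqref{eq:broyden} is applied. Indeed, the matrices $B_{j+1}/(\theta_0\cdots\theta_j)$ then satisfy \eqref{eq:broyden} with the pairs $\big(s_j,\ y_j/(\theta_0\cdots\theta_j)\big)$.

\subsection{Computing $M_k$ and $g_k$}
The recursion \eqref{eq:rec}, together with the formula for $b_j$ in \eqref{eq:basic}, produces $M_k$ from the inner products in $O(k^3)$ operations, as in \cite{DEM}. No test for the SR1 update is needed.

The growth factor also requires $y_j^TH_jy_j$, which the solver in \cite[Algorithm 2]{DEM} already computes. Evaluating \eqref{eq:g} then costs $O(1)$ operations per update, so $g_k$ can be monitored while the parameters are chosen. For example, if $\sum_jd_j[\lambda_j]_+\le1$, then Corollary~\ref{cor:g} gives $g_k\le3(1+\sum_jd_j)$, even though the parameters may leave the restricted class.

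\section{Solving linear systems}

Systems with $B_{k+1}$ are solved by means of the compact representation of its inverse. Suppose that $B_0$ is nonsingular. Let $\wPsi_k=H_0\Psi_k=(S_k\ \ H_0Y_k)\Pi_k$ and $G_k=\Psi_k^TH_0\Psi_k$, so that
\[
N_k+G_k=\Pi_k^T\begin{pmatrix}\diag(b_0,\dots,b_k)&D_k+R_k\\D_k+R_k^T&Y_k^TH_0Y_k\end{pmatrix}\Pi_k .
\]

\begin{theorem}\label{thm:inv}
If $B_0$ and $B_{k+1}$ are nonsingular, then
\[
H_{k+1}=H_0+\wPsi_k\wM_k\wPsi_k^T,\qquad \wM_k=-\big(I+\Omega_k(N_k+G_k)\big)^{-1}\Omega_k .
\]
If the sequence is positive, then
\begin{equation}\label{eq:both}
0\preceq M_k+\wM_k=M_k\Psi_k^TH_{k+1}\Psi_kM_k\preceq g_kW_k,
\end{equation}
and
\[
\mu_k:=\max\{\|M_k\|,\|\wM_k\|\}\le96\,\kappa\,\bar\phi^{\,3}g_k .
\]
\end{theorem}

\begin{proof}
We omit the subscript $k$. By \eqref{eq:formula}, $I+\Omega(N+G)=(I+\Omega N)(I+MG)$. The determinant of this matrix is $\det(I+MG)=\det(H_0B_{k+1})\ne0$, and $\wM=-(I+MG)^{-1}M$.

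From $B_{k+1}H_0\Psi=\Psi(I+MG)$ we obtain $H_{k+1}\Psi=H_0\Psi(I+MG)^{-1}$. Therefore
\[
H_{k+1}-H_0=-H_{k+1}\Psi M\Psi^TH_0=\wPsi\wM\wPsi^T
\]
and
\[
M\Psi^TH_{k+1}\Psi M=MG(I+MG)^{-1}M=M+\wM .
\]
The bounds now follow from Theorem~\ref{thm:main} and $\|W_k\|\le3\kappa\bar\phi^{\,2}$.
\end{proof}

In particular, for a positive sequence, an error of norm $\epsilon\|\wM_k\|$ in $\wM_k$ changes the solution of $B_{k+1}x=v$ by at most $96\,\epsilon\,\kappa\bar\phi^{\,3}g_k\|\wPsi_k\|^2\|v\|$.

\section{Worst-case examples}

In this section, we show that the bounds cannot be improved. All examples are exact. We use twice the following observation: for any prescribed value of $c_j$ in \eqref{eq:uc}, there is a block $\xi_j$ that produces it and satisfies
\begin{equation}\label{eq:cheap}
\|\xi_j\|^2\le2\kappa\,c_j^2 .
\end{equation}
This holds because $(1-\phi_j)^2/b_j+\phi_j^2b_j\ge1/(2\kappa)$.

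\subsection{Sharpness of the growth factor}

\begin{theorem}\label{thm:sharp}
Let $n\ge3$, let $B_0$ be positive definite, and let $\phi_j\in\R$, $b_j>0$, and $a_j\ge0$ satisfy $1+\phi_ja_j>0$ for $0\le j\le k$. There is a positive sequence with exactly these scalars for which $\mu_k\ge g_k/(4\kappa)$. If none of the updates is SR1, there is also one for which $g_k$ is the smallest possible constant in \eqref{eq:bound1} and \eqref{eq:both}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:frame}, we may choose any $H_j$-orthonormal $q,q'$ at update $j$, and the resulting sequence is positive. We choose these vectors and the blocks $\xi_j$ in turn so that
\[
E_{j+1}\ge g_j\ell_j,\qquad\text{where }\ \ell_j=1+\sum_{i=1}^jc_i^2 .
\]
For $j=0$, take $c_0=1$ if $d_0\ge1$, and $u_0=1$ otherwise. Then $E_1\ge g_0$. For $j\ge1$ there are two cases.

\smallskip\noindent
\textbf{Case (i): $g_j=g_{j-1}$.} Choose $q,q'$ to be $H_j$-orthogonal to $z_j$, and take $\xi_j=0$. Then $E_{j+1}=E_j$ and $\ell_j=\ell_{j-1}$.

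\smallskip\noindent
\textbf{Case (ii): $g_j=\chi_jg_{j-1}+d_j>g_{j-1}$.} Choose $q,q'$ so that $z_j$ is a positive multiple of $q'-\phi_j\sqrt{a_j}\,q$. Then $t_j=\sqrt{E_j}\ge\sqrt{g_{j-1}\ell_{j-1}}$. Take
\[
c_j=\Big(\frac{d_j\ell_{j-1}}{\chi_jg_{j-1}}\Big)^{1/2},\qquad\text{so that}\qquad \ell_j=\frac{\ell_{j-1}g_j}{\chi_jg_{j-1}} .
\]
By \eqref{eq:E}, $E_{j+1}\ge\ell_{j-1}g_j^2/(\chi_jg_{j-1})=g_j\ell_j$.

\smallskip
By \eqref{eq:cheap}, the blocks can be chosen with $\|\xi\|^2\le2\kappa\ell_k$. (If $u_0=1$ is prescribed, take $\xi_0=(0,1)^T$.) Since $E_{k+1}=\xi^T(M_k+\wM_k)\xi$, it follows that $2\mu_k\ge g_k/(2\kappa)$.

The linear forms $u_j$ and $c_j$ are independent exactly when $1-\phi_j+\phi_jb_j\ne0$, that is, when update $j$ is not SR1. If this holds for all $j$, we can instead take $(u_0,c_0)$ to be $(0,1)$ or $(1,0)$, and $u_j=0$ for $j\ge1$. Then $\xi^TW_k\xi=\ell_k$, and \eqref{eq:bound1} holds with equality at $\xi$.
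\end{proof}

Together, Theorems~\ref{thm:inv} and \ref{thm:sharp} determine the worst case of $\mu_k$, for any given scalars, within the factor $384\,\kappa^2\bar\phi^{\,3}$.

The lower bound is not peculiar to our formulas. If also $n\ge2k+2$, an arbitrarily small perturbation of the pairs gives $\Psi_k$ full column rank. Then $M_k$ and $\wM_k$ are the only possible middle matrices, and they depend continuously on the pairs.

\subsection{A fixed Broyden parameter}
The preceding construction does not control the condition numbers of the $B_j$. For fixed $\phi$, two alternating pairs attain the worst-case order while the $B_j$ stay well conditioned.

\begin{theorem}\label{thm:fixed}
Fix $\phi\in\R$ and $a>0$ with $b:=1+\phi a>0$. Fix $\kappa\ge\max\{b,1/b\}$, and put $\chi=(1+\phi^2a)/b$.

\textup{(a)} Consider all positive sequences, in any dimension, with $\phi_j=\phi$, $a_j\le a$, and $\kappa^{-1}\le b_j\le\kappa$. Up to positive factors that depend only on $\phi$, $a$, and $\kappa$, the supremum of $\mu_k$ over these sequences is
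\[
1\ \text{ if }0<\phi<1,\qquad k+1\ \text{ if }\phi\in\{0,1\},\qquad \chi^k\ \text{ if }\phi\notin[0,1].
\]
Each order is attained in $\R^2$ by a sequence in which $B_j$ alternates between $I$ and one other matrix. That matrix tends to $I$ as $a\to0$.

\textup{(b)} If $\phi\notin[0,1]$, there are constants $\epsilon,C>0$ with the following property. For every $k\ge1$ there is a positive sequence in $\R^3$ with $\phi_j=\phi$, $B_0=I$, and $\|B_j\|,\|H_j\|,\|s_j\|,\|y_j\|\le C$, such that every matrix $X$ with
\[
\|B_{k+1}-B_0-\Psi_kX\Psi_k^T\|\le\epsilon
\]
satisfies $\|X\|\ge\frac12|\phi|^3a\,\chi^{k-1}$.
\end{theorem}

\begin{proof}
\textbf{Part (a).} Let $d=a/b$. Since $x/(1+\phi x)$ increases on $[0,a]$, we have $d_j\le d$. If $\phi\notin(0,1)$, then also $1\le\chi_j\le\chi$, and \eqref{eq:g} gives $g_k\le\max\{1,d\}\sum_{j=0}^k\chi^j$. This inequality, Corollary~\ref{cor:g}, and Theorem~\ref{thm:inv} give the upper bounds.

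For the lower bounds, let $e_1,e_2$ be the coordinate vectors of $\R^2$, and put $\nu=\sqrt{1+\phi^2a}$ and
\[
y_0=\frac{e_1+\sqrt a\,e_2}{\sqrt b},\qquad
v=\frac{e_2-\phi\sqrt a\,e_1}{\nu},\qquad
v'=\frac{e_1+\phi\sqrt a\,e_2}{\nu}.
\]
The vectors $v,v'$ are orthonormal. Define
\[
J=\sqrt b\,e_2v^T-y_0v'^T=\frac1{\nu\sqrt b}\begin{pmatrix}-1&-\phi\sqrt a\\-\sqrt a\,(1+\phi b)&1\end{pmatrix}.
\]
Then $JJ^T=y_0y_0^T+b\,e_2e_2^T$. Since $1+\phi a(1+\phi b)=b\nu^2$, we also have $J^2=I$.

Start from $B_0=I$. At update $j$, use the pair \eqref{eq:frame} with $q=J^je_1$, $q'=J^je_2$, and the scalars $a,b$, so that $y_j=J^jy_0$. By \eqref{eq:Bplus} and induction, $B_j=J^j(J^j)^T$, and the chosen vectors are indeed $H_j$-orthonormal. Thus $B_j$ alternates between $I$ and $JJ^T$, and $JJ^T\to I$ as $a\to0$.

The numbers $t_j,t_j'$ are the coordinates of $z_j$ in the $H_j$-orthonormal basis $J^jv,J^jv'$. Because $y_j=-J^{j+1}v'$ and $\sqrt b\,J^je_2=J^{j+1}v$, equation \eqref{eq:z} reduces to
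\begin{equation}\label{eq:scalar}
t_{j+1}=\sqrt\chi\,t_j+\sqrt d\,c_j,\qquad t_{j+1}'=-u_j .
\end{equation}
Let $\Sigma=\sum_{j=0}^k\chi^j$. Choose $c_j=\chi^{(k-j)/2}$, with $\|\xi\|^2\le2\kappa\Sigma$ by \eqref{eq:cheap}. Then $E_{k+1}\ge t_{k+1}^2=d\,\Sigma^2$, so $\mu_k\ge d\,\Sigma/(4\kappa)$. The three cases correspond to $\chi<1$, $\chi=1$, and $\chi>1$.

\medskip\noindent
\textbf{Part (b).} In the same example, let $\xi$ be the coordinate vector that selects the column $y_0$ of $\Psi_k$. Then $u_0=1$, $c_0=\phi\sqrt b$, and $m_1=1+\phi b$. By \eqref{eq:scalar},
\[
t_j=\phi\sqrt a\,\chi^{(j-1)/2}\ \ (j\ge1),\qquad t_1'=-1,\qquad t_j'=0\ \ (j\ge2).
\]
By \eqref{eq:rot}, $\alpha_1=-\nu$, and $\alpha_j^2=\phi^4a^2\chi^{j-1}/\nu^2$ for $j\ge2$. Equation \eqref{eq:m} now gives $m_2=2\phi+\phi^3a$, and $m_{j+1}-m_j=\phi^3a(\chi-1)\chi^{j-2}$ for $j\ge2$. Hence
\begin{equation}\label{eq:entry}
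m_{j+1}=2\phi+\phi^3a\,\chi^{j-1}\qquad(j\ge1).
\end{equation}
In particular, $|m_{k+1}|\ge|\phi|^3a\chi^{k-1}$. Moreover, $\|z_j\|^2$ and $|m_j|$ are at most $C_1\chi^j$, with $C_1$ independent of $j$.

Now append a third component to every vector. Let it be $\eta=\delta\chi^{-k/2}$ for $y_0$, and zero for all the $s_j$ and all the other $y_j$. Start from $I_3$. The recursion \eqref{eq:rec} uses only $\phi_j$, $\rho_j$, $s_j^TB_0s_j$, and $\Psi_{j-1}^Ts_j$, none of which has changed. So the middle matrices are the same as before, while $\Psi_k$ gains the row $\eta\xi^T$. The new quasi-Newton matrices are therefore
\[
\begin{pmatrix}B_j&\eta z_j\\ \eta z_j^T&1+\eta^2m_j\end{pmatrix},\qquad0\le j\le k+1 .
\]
For $0<\delta\le1$ they differ from $\diag(B_j,1)$ by $O(\delta)$, uniformly in $j$ and $k$. Fix $\delta$ small enough that they are all positive definite, with uniformly bounded inverses.

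If $X$ represents the last of these matrices within $\epsilon$, then the $(3,3)$ entry gives $\eta^2|m_{k+1}-\xi^TX\xi|\le\epsilon$. With $\epsilon=\delta^2|\phi|^3a/(2\chi)$, it follows that $|\xi^TX\xi|\ge\frac12|\phi|^3a\chi^{k-1}$.
\end{proof}

For instance, take $\phi=-1$ and $a=1/2$ in the two-dimensional example. Every $B_j$ has condition number less than $11$, yet by \eqref{eq:entry} the matrix $M_k$ has the diagonal entry $-2-3^{k-1}/2$ for $k\ge1$.

\subsection{Exact line searches on a quadratic}
The pairs above were prescribed in advance. The last example shows that exponential growth also occurs for pairs that the method generates itself.

\begin{theorem}\label{thm:quad}
Let $|\phi|>1$, $\phi^{-2}<\tau<|\phi|^{-1}$, $k\ge1$, and $n\ge k+2$. There are a strictly convex quadratic on $\R^n$, whose Hessian has condition number at most $(1+\sqrt\tau)^2/(1-\sqrt\tau)^2$, and a starting point with the following property. The Broyden method with parameter $\phi$, $B_0=I$, and exact line searches generates positive definite $B_0,\dots,B_{k+1}$, whose condition numbers are bounded independently of $k$ and $n$. After the pairs are normalized,
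\[
\|M_k\|\ge|\phi-1|\,(1-|\phi|\tau)\,(\phi^2\tau)^k .
\]
\end{theorem}

\begin{proof}
Number the coordinate vectors $e_0,\dots,e_{n-1}$. Put $y_j=e_j+\sqrt\tau\,e_{j+1}$ for $j\le n-2$, and $y_{n-1}=e_{n-1}$. Let $A=\sum_jy_jy_j^T$, $f(x)=\frac12x^TAx$, and $x_0=A^{-1}e_0$. The matrix with columns $y_j$ is within $\sqrt\tau$ of $I$, which gives the bound on the condition number of $A$.

The numbers $\beta_j=\sum_{i=0}^j(\phi\tau)^i$ lie between $1-|\phi|\tau$ and $(1-|\phi|\tau)^{-1}$. We claim that for $0\le j\le k+1$,
\[
B_j=\sum_{i<j}y_iy_i^T+\beta_je_je_j^T+\sum_{i>j}e_ie_i^T,\qquad \nabla f(x_j)=(-\sqrt\tau)^je_j .
\]
These matrices are uniformly well conditioned, for the same reason as $A$.

The claim holds for $j=0$. Assume it for some $j\le k$. The search direction is parallel to $s_j=\beta_jH_je_j$. The vectors $y_0,\dots,y_{j-1},\sqrt{\beta_j}\,e_j,e_{j+1},\dots,e_{n-1}$ are $H_j$-orthonormal, so $y_i^Ts_j$ is $1$ for $i=j$ and $0$ otherwise. Hence $As_j=y_j$. The step $-(-\sqrt\tau)^js_j$ produces the gradient $(-\sqrt\tau)^{j+1}e_{j+1}$. This gradient is orthogonal to $s_j$, so the step is the exact one, and $(s_j,y_j)$ is the normalized pair. In Lemma~\ref{lem:frame} we have $q=\sqrt{\beta_j}\,e_j$, $q'=e_{j+1}$, $b_j=\beta_j$, and $a_j=\tau\beta_j$. Since $1+\phi a_j=\beta_{j+1}$, equation \eqref{eq:Bplus} completes the induction.

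Again let $\xi$ select the column $y_0$. By \eqref{eq:z}, $z_j=y_0-(-\phi\sqrt\tau)^je_j$ for $j\ge1$, so $\alpha_j^2=(\phi^2\tau)^j/\beta_j$. By \eqref{eq:m},
\[
\xi^TM_k\xi=1+\phi+(\phi-1)\sum_{j=1}^k\frac{(\phi^2\tau)^j}{\beta_j}.
\]
Because $|\phi|>1$, the numbers $1+\phi$ and $\phi-1$ have the same sign. The last term of the sum gives the bound.
\end{proof}

With $\phi=3$ and $\tau=1/4$, the Hessian has condition number at most $9$ and $\|M_k\|\ge\frac12(9/4)^k$. Here $\Psi_k$ is rank deficient. Theorem~\ref{thm:quad} therefore concerns the matrices \eqref{eq:DEM} and \eqref{eq:formula}, and not every possible middle matrix.

\section{Conclusion}

We gave a single compact representation for all members of the Broyden class. For positive definite sequences, we showed that the scalar recursion \eqref{eq:g} determines the worst-case size of the middle matrices, up to a factor depending only on $\kappa$ and $\bar\phi$. For a fixed parameter and controlled curvature ratios, this size is bounded inside the restricted class, linear in the number of updates at its endpoints, and exponential outside it.

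The bounds do not cover indefinite sequences, and they are not a complete rounding error analysis of the recursion \eqref{eq:rec}. The lower bounds concern representations in terms of the stored vectors $B_0s_j$ and $y_j$. They do not apply to an explicitly orthogonalized basis, which is a natural alternative when $g_k$ becomes large.

\end{document}
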